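# Sharp competition thresholds for the boundary control of diffusive Lotka–Volterra systems in general habitats

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the competition-diffusion Lotka–Volterra system, with equal diffusion and growth rates, on a smooth bounded domain with Dirichlet controls in $[0,1]$. The stronger species can be eradicated from every initial state if its competition coefficient $b$ is below a threshold $b^*$, and not if $b>b^*$. Affili and Zuazua proved that $b^*$ is finite on intervals longer than $\pi$, and left open which domains have a finite threshold.

For each fixed value $a$ of the other coefficient, we show that $b^*$ is comparable to the best constant in a Nash-type inequality, uniformly in the domain and the dimension. In particular, $b^*$ is finite exactly when $\delta=1-\lambda_1>0$, where $\lambda_1$ is the first Dirichlet eigenvalue. As $\delta\to0$, the infimum of $b^*$ over domains of $\mathbb R^n$, $n\ge2$, is asymptotic to $4a\delta^{-2}$, while the supremum has order $\delta^{-2-n/4}$. Over all dimensions the supremum has order $e^{\pi/\sqrt\delta}$. In the same limit we find the optimal comparison constants in the plane and the asymptotics on intervals. We also determine when the known lower bound for the threshold in $a$ is attained.

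## 1 Problem formulation

Suppose that an invasive species occupies a territory and that a manager can act only along its border, by removing the invader and releasing a weaker competitor. This paper asks how large a competitive advantage such a policy can overcome, and how the answer depends on the territory.

By a *habitat* we mean a bounded connected open set $\Omega\subset\mathbb R^n$, $n\geq1$, with smooth boundary. The two densities solve

$$
\begin{cases}
\partial_ty_1-\Delta y_1=y_1(1-y_1-ay_2)&\text{in }\Omega\times(0,\infty),\\
\partial_ty_2-\Delta y_2=y_2(1-by_1-y_2)&\text{in }\Omega\times(0,\infty),\\
(y_1,y_2)=(u_1,u_2)&\text{on }\partial\Omega\times(0,\infty).
\end{cases}\tag{1}
$$

The initial data and the controls $u_1,u_2$ take values in $[0,1]$. As in Affili and Zuazua (2025), we assume throughout that

$$a>0,\qquad b>\max\{a,1\}.$$

We call the system *controllable to $(0,1)$* if every initial datum can be driven to this state, uniformly in $\Omega$, as $t\to\infty$. This fails exactly when there is a *barrier*, that is, a classical solution of

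$$
\begin{cases}
-\Delta\phi=\phi(1-\phi-a\psi),\quad -\Delta\psi=\psi(1-b\phi-\psi)&\text{in }\Omega,\\
0<\phi,\psi<1&\text{in }\Omega,\\
(\phi,\psi)=(0,1)&\text{on }\partial\Omega.
\end{cases}\tag{2}
$$

Barriers persist when $b$ increases or $a$ decreases. Both facts are recalled in Subsection 5.1. Controllability is therefore governed by the thresholds

$$b^*(\Omega)=\inf\{b>\max\{a,1\}:\ (2)\text{ has a solution}\}\quad(a\text{ fixed}),$$

$$a^*(\Omega)=\sup\{a\in(0,b):\ (2)\text{ has a solution}\}\quad(b\text{ fixed}),$$

with $\inf\emptyset=+\infty$.

For $\Omega=(0,L)$ and $L>\pi$, Affili and Zuazua (2025, Theorems 3 and 4) proved that $b^*<\infty$ and $a^*\ge1-\pi^2/L^2$. They did not estimate $b^*$. They indicated how to extend their construction to domains containing a large enough ball, and described as very hard the problem of characterising the domains with $b^*<\infty$. Our aim is to solve that problem and to find how far the two threshold theorems can be sharpened.

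## 2 Main results

Let $\lambda_1(\Omega)$ be the first Dirichlet eigenvalue of $-\Delta$, and let $\Phi>0$ be its eigenfunction with $\int\Phi^2=1$. We set

$$\delta=\delta(\Omega)=1-\lambda_1(\Omega).$$

For $0\le w\in H^1_0(\Omega)\cap L^\infty(\Omega)$, $w\not\equiv0$, we write

$$D(w)=\int\big(w^2-|\nabla w|^2\big),\qquad J_p(w)=\int w^p,\qquad I(w)=\frac{J_1(w)J_3(w)}{J_2(w)^2}.$$

The ratio $I(w)$ is at least $1$. It is unchanged by dilations and by multiplication of $w$ by a positive constant.

### 2.1 A characterisation of the threshold

Define

$$\mathcal N(\Omega)=\inf\Big\{\frac{J_1(w)J_3(w)}{D(w)^2}:\ D(w)>0\Big\}.$$

Equivalently, $\mathcal N=\mathcal N(\Omega)$ is the largest constant for which all such $w$ satisfy the Nash-type inequality

$$\int w^2\le\int|\nabla w|^2+\mathcal N^{-1/2}\Big(\int w\int w^3\Big)^{1/2}.\tag{3}$$

System (2) is not of gradient type. Its threshold is nevertheless given, up to constants, by this minimisation problem.

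**Theorem 1.** *For every $a>0$ there is $c_a>0$ such that, in every dimension and for every habitat,*

$$c_a\,\mathcal N(\Omega)\le b^*(\Omega)\le\max\Big\{1,\frac{16a}{3}\,\mathcal N(\Omega)\Big\}.$$

*In particular, $\Omega$ admits a barrier for some $b$ if and only if $\lambda_1(\Omega)<1$.*

### 2.2 Extremal habitats

The eigenvalue decides whether $b^*$ is finite, but it does not determine the order of magnitude of $b^*$. Let $\mathcal H_n(\delta)$ be the class of habitats in $\mathbb R^n$ with $\lambda_1=1-\delta$. We write $A\asymp B$ when $A/B$ lies between two positive constants.

**Theorem 2.** *Fix $a>0$.*

1. *Every habitat with $\delta>0$ satisfies*
$$b^*(\Omega)\ge\frac{4(1-\delta)(a-\delta)}{\delta^2}.$$
2. *For each $n\ge2$ and all small $\delta>0$, with constants depending only on $a$ and $n$,*
$$\sup_{\Omega\in\mathcal H_n(\delta)}b^*(\Omega)\asymp\delta^{-2-n/4}.$$
3. *For $0<\delta<1/5$, with constants depending only on $a$,*
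$$\sup_{n\ge1}\ \sup_{\Omega\in\mathcal H_n(\delta)}b^*(\Omega)\asymp e^{\pi/\sqrt\delta}.$$

**Remark 1.** The examples for statement 2 are perforated balls. A fixed share of $\int\Phi^2$ lies in a core of unit size, and another fixed share is spread over a region of radius of order $\delta^{-1/2}$. Crowding in the core limits the density of the invader, while the competitor acts on the whole outer region. The examples for statement 3 are balls of high dimension.

### 2.3 Optimal constants

**Theorem 3.** *Fix $a>0$.*

1. *Let $\Omega_0$ be a habitat with $\lambda_1(\Omega_0)=1$ and eigenfunction $\Phi$, and let $\Omega_\delta=(1-\delta)^{-1/2}\Omega_0$. As $\delta\downarrow0$,*
$$b^*(\Omega_\delta)\sim4aI(\Phi)\delta^{-2},\qquad \mathcal N(\Omega_\delta)\sim I(\Phi)\delta^{-2}.$$
*In particular,*
$$b^*\big((0,L)\big)\sim\frac{32a}{3(L-\pi)^2}\qquad\text{as }L\downarrow\pi.$$
2. *For each $n\ge2$, $\ \inf_{\mathcal H_n(\delta)}b^*\sim4a\delta^{-2}$ as $\delta\downarrow0$.*
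3. *As $L\downarrow\pi$, the infimum of $b^*$ over planar habitats contained in $(0,L)\times\mathbb R$ is asymptotic to $\frac43\,b^*((0,L))$.*

**Remark 2.** By statement 3, the one-dimensional model does not give the threshold of a long corridor of nearly critical width. However far apart the two ends are, they raise the threshold asymptotically by at least one third.

In dimensions one and two we can identify the constants of Theorem 1, uniformly over all shapes.

**Theorem 4.** *For every $a>0$ and $\eta>0$ there is $\delta_0>0$ such that every habitat of dimension $n\le2$ with $0<\delta(\Omega)<\delta_0$ satisfies*

$$4-\eta\le\frac{b^*(\Omega)}{a\,\mathcal N(\Omega)}\le\frac{16}{3}.$$

*Each of the values $4$ and $16/3$ is the limit of this ratio along a sequence of planar habitats with $\delta\downarrow0$.*

### 2.4 The threshold in $a$

**Theorem 5.** *Let $b>1$ and let $\Omega$ be a habitat with $\delta>0$. Then $a^*(\Omega)\ge\delta$, with equality if and only if $\delta(b+1)\le2$.*

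On an interval of length $L>\pi$, the bound $a^*\ge1-\pi^2/L^2$ is thus attained exactly when $b\le(L^2+\pi^2)/(L^2-\pi^2)$.

## 3 State of the art

Barriers to constrained control were studied for scalar equations by Pouchol et al. (2019) on intervals and by Ruiz-Balet and Zuazua (2020) in higher dimension. The latter give a necessary condition for a barrier in terms of $\lambda_1$ and a sufficient one in terms of an inscribed ball. For system (1), weak competition is treated by Sonego and Zuazua (2024). The closest work to ours is Affili and Zuazua (2025), from which we take the problem and the thresholds. We know of no earlier estimate of the growth of $b^*$.

Cancelling the interaction terms by a linear combination of the densities is a standard device in segregation problems; see Dancer and Du (1994). We use it at finite $a$ and $b$. Exact cancellation gives a scalar supersolution, and partial cancellation gives a scalar subsolution. Both scalar equations resemble the logistic equation with constant-yield harvesting, which Oruganti et al. (2002) analysed on a fixed domain, including the regime near the first eigenvalue.

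The constant $\pi$ in Theorem 2 is the one in the correction $\pi^2/\log^2\varepsilon$ to the speed of a Fisher–KPP front with cutoff $\varepsilon$. That correction was found by Brunet and Derrida (1997) and proved by Dumortier et al. (2007). Our sine profile comes from this theory; compare the variational treatment of Benguria and Depassier (2007). We also use the averaging over translations of Lieb (1983), the argument of Cheeger (1970), truncations in the spirit of Bakry et al. (1995), and the weights of Agmon (1982).

The inequality $a(b+1)\le2$ is the sufficient condition of Lewis et al. (2002) for linear determinacy of the spreading speed on the line. See Ma et al. (2026) for exact thresholds in that problem. Theorem 5 shows that, for barriers, this inequality at $a=\delta$ is both necessary and sufficient.

## 4 Conjectures

The link with cutoff fronts suggests an exact form of the upper bound in statement 3 of Theorem 2. We neither prove nor use it.

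**Conjecture 1.** *Let $1<a<b$, and let $c$ be the speed of the monotone travelling front joining $(1,0)$ and $(0,1)$. Every habitat with $\lambda_1<c^2/4$ admits a barrier.*

## 5 Proofs

### 5.1 Preliminaries

Functions in $H_0^1(\Omega)$ are extended by zero, and $s\wedge t=\min\{s,t\}$.

**Monotonicity structure.** On $[0,1]^2$, system (1) preserves the order in which $y_1$ increases and $y_2$ decreases (Smith 1995). Let $(Y_1,Y_2)$ be the solution with initial datum $(1,0)$ and controls $(0,1)$. Its initial datum is maximal, so it is monotone in time. By parabolic estimates it converges uniformly to a steady state $(\phi,\psi)$.

If $\phi\equiv0$, then $\psi$ is superharmonic, so $\psi\equiv1$. By comparison, the controls $(0,1)$ then drive every datum to $(0,1)$. If $\phi\not\equiv0$, the strong maximum principle shows that the limit is a barrier. Conversely, given a barrier, every controlled solution starting from $(1,0)$ satisfies $y_1\ge\phi$ for all time.

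A *subsolution* of (2) is a $C^2$ pair with values in $[0,1]^2$ and boundary values $(0,1)$ such that

$$\Delta\phi+\phi(1-\phi-a\psi)\ge0\ge\Delta\psi+\psi(1-b\phi-\psi).$$

It satisfies $\phi\le Y_1$, so a subsolution with $\phi\not\equiv0$ yields a barrier. A barrier is a subsolution for larger $b$ and for smaller $a$, which gives the monotonicity stated in Section 1.

**Eigenfunctions.** On any bounded open set, domination by the Gaussian heat kernel at time one gives

$$\|\Phi\|_\infty\le e^{\lambda_1}.\tag{4}$$

On a habitat, let $0\le w\in H^1_0$ have $\|w\|_2=1$. Since $\langle w,\Phi\rangle\in[0,1]$, the spectral theorem gives

$$\|w-\Phi\|_2^2\le2\big(1-\langle w,\Phi\rangle^2\big)\le2\,\frac{\int|\nabla w|^2-\lambda_1}{\lambda_2-\lambda_1}.\tag{5}$$

**Perforated domains.** We use the following density theorem.

**Theorem 6** (Dal Maso and Mosco 1987; see also Dal Maso and Malusa 1995). *Let $B\subset\mathbb R^n$ be a ball, $n\ge2$, and let $0\le V\in L^\infty(B)$. There are open sets $\Omega_j\subset B$ whose inverse Dirichlet Laplacians, extended by zero, converge strongly on $L^2(B)$ to the inverse of $-\Delta+V$ with Dirichlet conditions on $\partial B$.*

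**Lemma 7.** *Let $n\geq2$, and let $X>0$ be a first eigenfunction of a ball $B\subset\mathbb R^n$. Let $\rho\in C^\infty(\overline B)$ be positive and constant near $\partial B$. Suppose that $\Phi_0=\rho X$ satisfies $\|\Phi_0\|_2=1$, $|\Delta\Phi_0|\le\Lambda\Phi_0$, and, for some $\Gamma\geq0$,*

$$\int\Phi_0^2|\nabla h|^2\ge\Gamma\inf_{t\in\mathbb R}\int\Phi_0^2(h-t)^2\qquad\text{for all }h\in C^1(\overline B).\tag{6}$$

*Then there are habitats $\Omega_j\subset B$ with $\lambda_1(\Omega_j)\to\Lambda$ and $\liminf\lambda_2(\Omega_j)\ge\Lambda+\Gamma$, whose first eigenfunctions converge to $\Phi_0$ in $L^p(B)$ for every $p<\infty$.*

*Proof.* Put $V=\Lambda+\Delta\Phi_0/\Phi_0\ge0$. The positive function $\Phi_0$ is the first eigenfunction of $-\Delta+V$, with simple eigenvalue $\Lambda$. Applying (6) to the quotient of a second eigenfunction by $\Phi_0$ shows that the second eigenvalue is at least $\Lambda+\Gamma$.

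The operators in Theorem 6 are self-adjoint and uniformly bounded from $L^2(B)$ to $H^1_0(B)$. By Rellich's theorem they converge in norm. Exhausting each $\Omega_j$ from inside, we may take the sets smooth. Norm convergence gives convergence of the eigenvalues, and convergence of the first eigenfunctions in $L^2$. By (4) the latter holds in $L^p$.

Finally, we keep only the component carrying the first eigenfunction. This preserves $\lambda_1$ and does not decrease $\lambda_2$. ∎

### 5.2 Reduction to scalar inequalities

For $0\le\gamma<a$ and a solution of (1), set

$$\varepsilon=\frac{a-\gamma}{b}\in(0,1),\qquad z=y_1+\varepsilon(1-y_2).$$

Subtracting $\varepsilon$ times the second equation from the first gives

$$\partial_tz-\Delta z=z-y_1^2-\gamma y_1y_2-\varepsilon(1-y_2^2).\tag{7}$$

The choice $\gamma=0$ produces barriers, and the choice $\gamma>0$ rules them out.

**Lemma 8.** *Let $\varepsilon=a/b$ and $f(s)=s-s^2-\min\{2s,\varepsilon\}$. Suppose that a nonzero $w\in H_0^1(\Omega)$ satisfies $0\le w\le1$ and $-\Delta w\le f(w)$ weakly. Then $\Omega$ admits a barrier.*

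*Proof.* Apply (7) to $(Y_1,Y_2)$ with $\gamma=0$. We have $Y_1\le z$ and $\varepsilon(1-Y_2^2)\le\min\{2z,\varepsilon\}$, so $\partial_tz-\Delta z\ge f(z)$. Initially $z=1+\varepsilon\ge w$, and $z=0$ on the boundary. Scalar comparison gives $z\ge w$ for all time. Hence $(Y_1,Y_2)$ does not converge to $(0,1)$. ∎

**Lemma 9.** *Let $(\phi,\psi)$ be a barrier, let $0<\gamma<\min\{a,1\}$, and let $\varepsilon=(a-\gamma)/b$. Then $z=\phi+\varepsilon(1-\psi)$ vanishes on $\partial\Omega$, and in $\Omega$ it satisfies $0<z<2$ and*

$$-\Delta z\le z-g(z),\qquad g(s):=(s-\varepsilon)_+^2+\min\{\gamma s,\varepsilon\}.\tag{8}$$

*Consequently,*

$$D(z)\ge\int z\,g(z)>0.\tag{9}$$

*Proof.* We have $\phi\ge(z-\varepsilon)_+$. Since $\gamma<1$, we also have

$$\gamma\phi\psi+\varepsilon(1-\psi^2)\ge\psi\,\gamma z+(1-\psi)\,\varepsilon\ge\min\{\gamma z,\varepsilon\}.$$

Thus (7) gives (8). Multiplying by $z$ and integrating gives (9). ∎

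### 5.3 Proof of Theorem 1

We begin with two upper bounds for $\mathcal N$, which will also serve for Theorem 2.

**Proposition 10.** *Every habitat in $\mathbb R^n$ with $\delta>0$ satisfies*

$$\delta^{-2}\le\mathcal N(\Omega)\le\min\big\{C_n\delta^{-2-n/4},\ 66\,e^{\pi/\sqrt\delta}\big\}.$$

*Proof.* The lower bound follows from $D\le\delta J_2$ and $I\ge1$.

*Step 1. The bound in fixed dimension.* Choose $R$, a dimensional multiple of $\delta^{-1/2}$, so that $\lambda_1(B_R)=\delta/2$. Let $X$ be the normalised first eigenfunction of $B_R$, and put $w_y=\Phi\,X(\cdot-y)$. Since $\int X\nabla X=0$,

$$\int_{\mathbb R^n}\!\int w_y^2\,dx\,dy=1,\qquad\int_{\mathbb R^n}\!\int|\nabla w_y|^2\,dx\,dy=1-\frac\delta2.$$

Some set $\Omega\cap B_R(y)$ therefore has first eigenvalue at most $1-\delta/2$. A normalised first eigenfunction $w\ge0$ of that set has $D(w)\ge\delta/2$ and $J_1(w)\le|B_R|^{1/2}$. By (4), $J_3(w)\le e$. Hence $\mathcal N\le C_n\delta^{-2-n/4}$.

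*Step 2. The dimension-free bound.* Let $T=1+\pi/\sqrt\delta$. Define $h(s)=\sin(\pi s/T)$ on $[0,T]$ and $h=0$ elsewhere. For $\xi\in\mathbb R$ put

$$w_\xi=e^\xi\,\Phi\,h(\xi+\log\Phi).$$

These functions are nonnegative, Lipschitz and compactly supported in $\Omega$. The substitution $s=\xi+\log\Phi(x)$ gives

$$\int_{\mathbb R}e^{-2\xi}J_p(w_\xi)\,d\xi=\int h^pe^{(p-2)s}\,ds,$$

$$\int_{\mathbb R}e^{-2\xi}\int|\nabla w_\xi|^2\,dx\,d\xi=\lambda_1\int(h+h')^2=\lambda_1\int(h^2+h'^2).$$

Apply (3) to $w_\xi$, integrate against $e^{-2\xi}d\xi$, and use the Cauchy–Schwarz inequality. As $\lambda_1<1$, we obtain

$$\int(\delta h^2-h'^2)\le\mathcal N^{-1/2}\Big(\int he^{-s}\int h^3e^{s}\Big)^{1/2}.$$

The left side equals $\frac{\delta}{2T}\big(T^2-(T-1)^2\big)\ge\delta/2$. On $[0,T]$ we have $h(s)\le\sqrt\delta\min\{s,T-s\}$. The two integrals on the right are therefore at most $\sqrt\delta$ and $6\delta^{3/2}e^T$. Thus $\mathcal N\le24e^T\le66e^{\pi/\sqrt\delta}$. ∎

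*Proof of Theorem 1.* If $\delta\le0$, then $D\le0$ and $\mathcal N=\infty$. By (9) there is no barrier, so $b^*=\infty$. Assume from now on that $\delta>0$.

*Step 1. The upper bound.* Let $b>\max\{1,\frac{16}3a\mathcal N\}$, which implies $b>a$. With the notation of Lemma 8, set

$$F(s)=\int_0^sf,\qquad\mathcal E(w)=\int\Big(\frac12|\nabla w|^2-F(|w|)\Big).$$

Choose $w$ with $D(w)>0$ and $D(w)^2>\frac{16}3\varepsilon J_1(w)J_3(w)$. Then

$$\mathcal E(tw)\le t\Big(\frac{t^2}3J_3(w)-\frac t2D(w)+\varepsilon J_1(w)\Big)<0$$

for some $t>0$.

Since $f<0$ on $[1,\infty)$, replacing a function $w$ by $|w|\wedge1$ does not increase $\mathcal E$. Hence $\mathcal E$ has a minimiser on $H^1_0\cap L^3$ with values in $[0,1]$. This minimiser is nonzero and solves $-\Delta w=f(w)$. Lemma 8 gives a barrier.

*Step 2. The lower bound.* Let $\gamma=\frac12\min\{a,1\}$. If $\delta>\gamma/4$, Proposition 10 bounds $\mathcal N$ in terms of $a$ alone, and the claim follows from $b^*\ge1$.

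Suppose that $\delta\le\gamma/4$ and that a barrier exists for $b$. Take $z$ from Lemma 9 and put $s_1=\varepsilon/\gamma$. Since $\varepsilon\le2\gamma$,

$$z^2\le2(z-\varepsilon)_+^2+2(z\wedge\varepsilon)^2\le4g(z).$$

Also $g(z)\ge\gamma(z\wedge s_1)$. Averaging these two bounds in (9), we get

$$D(z)\ge\frac18J_3(z)+\frac\gamma2Q,\qquad Q:=\int z\,(z\wedge s_1)>0.$$

We now remove the low values of $z$. Because $\int_0^{s_1}J_1((z-s)_+)\,ds\le Q$, there is a level $s\in[s_1e^{-12/\gamma},s_1]$ at which $w=(z-s)_+$ satisfies $sJ_1(w)\le\gamma Q/12$. Moreover,

$$D(z)=D(w)+D(z\wedge s)+2sJ_1(w),\qquad D(z\wedge s)\le\delta Q\le\frac\gamma4Q.$$

It follows that

$$D(w)\ge\frac18J_3(w)+\frac\gamma{12}Q\ge\frac18J_3(w)+sJ_1(w).$$

In particular $D(w)>0$ and $D(w)^2\ge\frac s2J_1(w)J_3(w)$. Therefore $\mathcal N\le2/s\le2e^{12/\gamma}b$. Letting $b\downarrow b^*$ completes the proof. ∎

### 5.4 Proof of Theorem 2

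The upper bounds in statements 2 and 3 follow from Theorem 1 and Proposition 10. For the matching lower bounds, Theorem 1 reduces the task to finding habitats with large $\mathcal N$.

**1.** We may assume $\delta<a$. Apply (7) to a barrier with $\gamma=\delta$, multiply by $\Phi$ and integrate. With $v=1-\psi$, this gives

$$\int\Phi\,\big[\phi^2-\delta\phi v+\varepsilon v(1-\delta+\psi)\big]=0.$$

In $\Omega$ the bracket is strictly larger than $\phi^2-\delta\phi v+\varepsilon(1-\delta)v^2$. This quadratic form must therefore take negative values, so $4\varepsilon(1-\delta)<\delta^2$. Since $\varepsilon=(a-\delta)/b$, the claim follows.

**2.** All constants in this part depend only on $n$.

*Step 1. A profile with two scales.* Let $X$ be the first eigenfunction of the unit ball, with $X(0)=1$, viewed as a decreasing function of the radius. Fix a smooth nondecreasing $\theta$ on $[0,1]$ that equals the identity on $[0,\frac14]$ and is constant on $[\frac12,1]$. For $R\ge4$ and $r=|x|\le R$, define

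$$q=\sqrt{1+R^2\theta(r/R)^2},\qquad\rho^2=\kappa\big(q^{-n-1}+R^{-1}q^{1-n}\big),\qquad\Phi_0=\rho\,X(r/R),$$

where $\kappa$ is chosen so that $\|\Phi_0\|_2=1$.

We have $q\asymp1+r$ and $|\nabla\rho|+|\Delta\rho|\le C\rho$, and $\rho$ is constant for $r\ge R/2$. Hence $|\Delta\Phi_0|\le\Lambda\Phi_0$ with $\Lambda$ independent of $R$.

The radial density $m(r)=r^{n-1}\Phi_0^2$ satisfies

$$m(r)\asymp\kappa r^{n-1}\ \text{ on }(0,1),\qquad m(r)\asymp\kappa(r^{-2}+R^{-1})X(r/R)^2\ \text{ on }(1,R).$$

Thus $\kappa\asymp1$. Also, $m(r)\le Cm(s)$ whenever $s$ lies between $1$ and $r$.

*Step 2. The spectral gap.* For radial $h$, the last property and the Cauchy–Schwarz inequality give

$$\int_0^Rm\,|h-h(1)|^2\le\Big(\int_0^Rm(r)\Big|\int_1^r\frac{ds}{m(s)}\Big|\,dr\Big)\int_0^Rm\,h'^2\le CR^2\int_0^Rm\,h'^2.$$

If instead $h$ has zero mean on every sphere centred at the origin, the spherical Poincaré inequality gives $\int\Phi_0^2|\nabla h|^2\ge(n-1)R^{-2}\int\Phi_0^2h^2$. These two classes of functions are orthogonal for both quadratic forms. Hence (6) holds with $\Gamma=c_1R^{-2}$.

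*Step 3. Functions near the profile.* On $A=B_{R/2}\setminus B_{R/4}$ we have $\Phi_0\asymp R^{-n/2}$. There is thus $c_2>0$ such that $\Phi_0$ has $L^2$ norm at least $2c_2$ on each of $B_1$ and $A$.

Let $w\ge0$ satisfy $\|w\|_2=1$ and $\|w-\Phi_0\|_2\le c_2$. Hölder's inequality on $B_1$ gives $J_3(w)\ge c$. Moreover $\int_Aw\Phi_0\ge2c_2^2$, so $J_1(w)\ge cR^{n/2}$. Therefore

$$I(w)\ge cR^{n/2}.\tag{10}$$

*Step 4. The habitat.* Take $R=\eta\delta^{-1/2}$, where $\eta>0$ is fixed below and $\delta\le1/2$ is so small that $R\geq4$. Lemma 7 gives a habitat $\Omega'$ with

$$\lambda_1\le2\Lambda,\qquad\lambda_2-\lambda_1\ge\frac{c_1}{2R^2},\qquad\|\Phi-\Phi_0\|_2\le\frac{c_2}2.$$

Let $\Omega\in\mathcal H_n(\delta)$ be a dilate of $\Omega'$. Consider any nonnegative function on $\Omega$ with $D>0$, and let $w$ be its normalised pullback to $\Omega'$. Then

$$\int|\nabla w|^2<\frac{\lambda_1(\Omega')}{1-\delta}\le\lambda_1(\Omega')+4\Lambda\delta.$$

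By (5), $\|w-\Phi\|_2^2\le16\Lambda\eta^2/c_1$. Fix $\eta$ so that this is at most $c_2^2/4$. Then (10) applies. Since $I$ is invariant under the rescaling and $D\le\delta J_2$ on $\Omega$,

$$\mathcal N(\Omega)\ge cR^{n/2}\delta^{-2}\ge c'\delta^{-2-n/4}.$$

**3.** Let $B_R\in\mathcal H_n(\delta)$ be a ball and put $\mu=n^2/(4R^2)$. The first positive zero of the Bessel function of order $\nu$ is asymptotic to $\nu$, so $\lambda_1(B_1)\sim n^2/4$. Hence $\mu\to1-\delta$ as $n\to\infty$. Choose $n$ so large that $\omega=\sqrt{1/\mu-1}$ satisfies

$$0<\omega\le\frac12,\qquad\frac1\omega\ge\frac1{\sqrt\delta}-1.$$

Solve $u'=-(u^2+\omega^2)/(1+u)$ with $u(0)=1/2$. The solution reaches $-1/2$ at

$$S=\int_{-1/2}^{1/2}\frac{1+u}{u^2+\omega^2}\,du=\frac2\omega\arctan\frac1{2\omega}\ge\frac\pi\omega-4.$$

On $[0,S]$ put $k=u+(u^2+\omega^2)/2$, and extend $k$ continuously by constants. Then $|k|<1$. On $(0,S)$ we have $k'=-(u^2+\omega^2)$ and $k+k'/2=u$.

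Define $P(s)=\frac12s^2(1+k(\log s))\ge0$, with $P(0)=0$. We use one-sided derivatives at its two corners. With $k$ and $k'$ evaluated at $\log s$,

$$s^2+\mu P'(s)^2-4\mu P(s)=s^2\big[1-\mu+\mu\big(k'+(k+k'/2)^2\big)\big].$$

The bracket vanishes for $1<s<e^S$ and is at most $1$ elsewhere. The whole expression is therefore at most $s+e^{-S}s^3$.

For $0\le w\in H^1_0(B_R)\cap L^\infty$, integration by parts against the field $x/R$ gives

$$\int|\nabla P(w)|\ge\frac nR\int P(w)=2\sqrt\mu\int P(w).$$

Combining this with $|\nabla w|^2\ge2\sqrt\mu\,|\nabla P(w)|-\mu P'(w)^2$, we find

$$D(w)\le J_1(w)+e^{-S}J_3(w).$$

Replace $w$ by $tw$ and optimise in $t>0$. This gives $D\le2e^{-S/2}\sqrt{J_1J_3}$. Hence

$$\mathcal N(B_R)\ge\frac14e^S\ge\frac14e^{-4-\pi}e^{\pi/\sqrt\delta}.\qquad∎$$

### 5.5 Proof of Theorem 3

The lower bounds rest on the following lemma. Here $g$ is as in (8) and $G(s)=\int_0^sg$.

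**Lemma 11.** *Let $\Omega_\delta$ and $\Phi$ be as in Theorem 3, and fix $\gamma>0$. Along a sequence $\delta\downarrow0$, let $\varepsilon>0$ and nonzero $0\le z\in H^1_0(\Omega_\delta)\cap L^\infty$ be given.*

1. *If $D(z)\ge\int zg(z)$, then $\delta^2\ge(4-o(1))\,\varepsilon I(\Phi)$.*
2. *If $D(z)\ge2\int G(z)$, then $\delta^2\ge(\frac{16}3-o(1))\,\varepsilon I(\Phi)$.*

*Proof.* Write the pullback of $z$ to $\Omega_0$ as $tw$ with $\|w\|_2=1$, and put $\tau=\varepsilon/t$. Since $D(z)>0$, we have $\int|\nabla w|^2<1/(1-\delta)$. By (5), $w\to\Phi$ in $L^2$.

In the first case, $D\le\delta J_2$ gives

$$\delta\ge t\int w(w-\tau)_+^2+\int w\min\{\gamma w,\tau\}.$$

The last integral tends to zero, which forces $\tau\to0$. Apply Fatou's lemma to $w(w-\tau)_+^2$ and to $w\min\{\gamma w/\tau,1\}$. We obtain

$$\delta\ge(1-o(1))\big(tJ_3(\Phi)+\tau J_1(\Phi)\big)\ge(2-o(1))\sqrt{\varepsilon I(\Phi)}.$$

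In the second case we have instead

$$\delta\ge\frac{2t}3\int(w-\tau)_+^3+2\int\!\!\int_0^{w(x)}\min\{\gamma s,\tau\}\,ds\,dx.$$

Again $\tau\to0$, and Fatou's lemma gives $\delta\ge(1-o(1))\big(\frac23tJ_3(\Phi)+2\tau J_1(\Phi)\big)$. The arithmetic-geometric mean inequality concludes. ∎

*Proof of Theorem 3.* **1.** A barrier exists for $b=b^*+1$. Lemmas 9 and 11 give

$$b^*+1\ge(4-o(1))(a-\gamma)I(\Phi)\delta^{-2}.$$

As $\gamma>0$ is arbitrarily small, this is the required lower bound.

For the upper bound, put $t=1/(2J_3(\Phi))$ and $\beta=1/(4I(\Phi))$. The function $t\Phi-t^2\Phi^2-\beta$ is orthogonal to $\Phi$. There is therefore a smooth $h$, vanishing on $\partial\Omega_0$, with

$$-\Delta h-h=t\Phi-t^2\Phi^2-\beta.$$

By Hopf's lemma, $w=\delta t\Phi+\delta^2h$ takes values in $(0,1)$ in $\Omega_0$ for small $\delta$. Uniformly in $\Omega_0$,

$$-(1-\delta)\Delta w=w-w^2-\beta\delta^2+O(\delta^3).$$

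After dilation, Lemma 8 applies whenever $a/b\le\beta\delta^2-C\delta^3$. This proves the asymptotics of $b^*$.

Testing with the dilate of $\Phi$ gives $\mathcal N(\Omega_\delta)\le I(\Phi)\delta^{-2}$. Conversely, by (5), normalised pullbacks of functions with $D>0$ converge to $\Phi$. Fatou's lemma then gives $\mathcal N(\Omega_\delta)\ge(I(\Phi)-o(1))\delta^{-2}$.

For $\Omega_0=(0,\pi)$ we have $I(\Phi)=I_0:=32/(3\pi^2)$, and $1-\pi^2/L^2\sim2(L-\pi)/\pi$. This gives the formula for intervals.

**2.** The lower bound is statement 1 of Theorem 2. By the previous part, it remains to find habitats with $I(\Phi)$ arbitrarily close to $1$.

On the unit ball choose a smooth $\rho$, constant near the boundary, with $0<\rho\le1/X$ and with $\rho=1/X$ on $B_{1-\eta}$. Then $I(\rho X)\to1$ as $\eta\to0$. For each $\eta$ the quotient $\Delta(\rho X)/(\rho X)$ is bounded. After normalisation, Lemma 7 with $\Gamma=0$ provides the required habitats.

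**3.** Put $\delta_L=1-\pi^2/L^2$ and $\mathcal R_H=(0,L)\times(-H,H)$. The function

$$w=\sin(\pi x_1/L)\,\min\{1,(H-|x_2|)_+\}$$

satisfies $D(w)>0$ for large $H$, and $J_1J_3/D^2\to I_0\delta_L^{-2}$ as $H\to\infty$. We can therefore choose habitats $\Omega^L$ in the strip, each containing a long enough rectangle, with

$$\mathcal N(\Omega^L)\le(1+o(1))\,I_0\delta_L^{-2}\qquad(L\downarrow\pi).\tag{11}$$

Theorem 1 now gives the upper bound.

Conversely, let a habitat $\Omega\subset\mathcal R_H$ admit a barrier. The function $z$ of Lemma 9, extended by zero, is a weak subsolution of

$$-\Delta Z=Z-g(Z)\ \text{ in }\mathcal R_H,\qquad Z=0\ \text{ on }\partial\mathcal R_H.$$

The constant $4$ is a supersolution. Let $Z\ge z$ be the maximal solution with values in $[0,4]$. It is positive in $\mathcal R_H$, and maximality makes it even in $x_2$. Odd reflection across the sides shows that $Z\in C^2(\overline{\mathcal R_H})$.

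Multiplying the equation by $\partial_2Z$ shows that

$$\int_0^L\big[(\partial_2Z)^2-(\partial_1Z)^2+Z^2-2G(Z)\big]\,dx_1$$

does not depend on $x_2$. It is nonnegative at $x_2=H$, and $\partial_2Z=0$ at $x_2=0$. Hence $Z(\cdot,0)$ satisfies the second hypothesis of Lemma 11 on $(0,L)$.

Apply this with $b=b^*(\Omega)+1$ along any sequence of habitats with $L\downarrow\pi$, and then let $\gamma\to0$. We obtain

$$\inf_{\Omega\subset(0,L)\times\mathbb R}b^*(\Omega)\ge\Big(\frac{16}3-o(1)\Big)aI_0\delta_L^{-2},\tag{12}$$

which completes the proof. ∎

### 5.6 Proof of Theorem 4

The truncation in the proof of Theorem 1 loses a constant. In dimension at most two it can be avoided, because the low values of $z$ carry little mass.

**Lemma 12.** *Let $n\le2$ and fix $\gamma$. As $\delta\to0$, uniformly over habitats and barriers, the function $z$ of Lemma 9 satisfies*

$$\int_{\{\gamma z<\varepsilon\}}z=o(1)\int z.$$

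*Proof.* Constants depend only on $\gamma$. The function $\zeta=\gamma z/\varepsilon$ satisfies $-\Delta\zeta\le\zeta-\gamma(\zeta\wedge1)$ in $\Omega$. Its extension by zero satisfies $-\Delta\zeta\le\zeta$ in $\mathbb R^n$. The local maximum principle gives, for some $C_0\ge1$,

$$\zeta(x)\le C_0\int_{B_1(x)}\zeta.\tag{13}$$

For a Lipschitz function $\chi$, multiply the inequality in $\Omega$ by $\chi^2\zeta$ and use $\int|\nabla(\chi\zeta)|^2\ge(1-\delta)\int\chi^2\zeta^2$. This gives

$$\int\chi^2\zeta\,\big(\gamma(\zeta\wedge1)-\delta\zeta\big)\le\int\zeta^2|\nabla\chi|^2.\tag{14}$$

*Step 1. A decay estimate.* Let $r\ge2$, $1\le M'\le M$ and $\delta M\le\gamma/2$. Suppose that $\zeta\le M$ on $B_r(x)$, and that $\zeta\le M'$ on $\partial B_s(x)$ for all $s$ in a measurable set $E\subset(1,r-1)$. We claim that

$$\zeta(x)\le CM^{3/2}\,r\,e^{-\kappa|E|},\qquad\kappa=\sqrt{\gamma/(4M')}.\tag{15}$$

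With $s$ the distance from $x$, take

$$\chi=e^{-\kappa|E\cap(0,s)|}\min\{1,(r-s)_+\}.$$

The left side of (14) is at least $\frac\gamma2\int\chi^2\zeta(\zeta\wedge1)$. The radii in $E$ contribute at most half of this quantity to the right side. The only other contribution comes from $r-1<s<r$. Since $\zeta\wedge1\ge\zeta/M$ on $B_r(x)$,

$$\frac\gamma{4M}\int_{B_1(x)}\zeta^2\le M^2|B_r|\,e^{-2\kappa|E|}.$$

Together with (13), this proves (15).

*Step 2. Away from the high values.* Let $K=\{\zeta\ge1\}$ and assume $\delta\le\gamma/2$. Apply (15) to balls disjoint from $K$, with $M=M'=1$ and $E=(1,r-1)$. If $K$ were empty, letting $r\to\infty$ would give $\zeta\equiv0$. Thus $K\ne\emptyset$, and

$$\zeta(x)\le Ce^{-c\operatorname{dist}(x,K)}\qquad(x\notin K).\tag{16}$$

*Step 3. Near the high values.* Fix a large $r$, put $M=C_0r^{5/2}$, and assume $\delta M\le\gamma/2$. We claim that

$$\int_{B_{r+1}(x)}\zeta\ge r^{5/2}\qquad(x\in K).\tag{17}$$

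If this fails, (13) gives $\zeta\le M$ on $B_r(x)$, and also

$$\int_1^{r-1}\max_{\partial B_s(x)}\zeta\;ds\le C_0\int_1^{r-1}\int_{B_{s+1}(x)\setminus B_{s-1}(x)}\zeta\;ds\le2M.$$

For $r\ge8$, the maximum is therefore at most $M'=8M/r$ on a set of radii of measure at least $r/2$. Then (15) yields $1\le Cr^{19/4}e^{-cr^{1/4}}$, which is false for large $r$.

*Step 4. Covering.* Take a maximal $(2r+2)$-separated subset of $K$, with $N$ points. By (17), $\int\zeta\ge Nr^{5/2}$. The balls of radius $2r+2$ about these points cover $K$, so (16) gives

$$\int_{\mathbb R^n\setminus K}\zeta\le CNr^n\le CNr^2.$$

The ratio of the two integrals is at most $Cr^{-1/2}$. As $\delta\to0$, we may take $r$ arbitrarily large. ∎

*Proof of Theorem 4.* The upper bound follows from Theorem 1 and $\mathcal N\ge\delta^{-2}$.

For the lower bound, fix a small $\gamma$ and consider any barrier. By statement 1 of Theorem 2, $\varepsilon\to0$ uniformly as $\delta\to0$. We have $(z-\varepsilon)_+^2\ge z^2-2\varepsilon z$ and $J_2\le\sqrt{J_1J_3}$. Hence (9) and Lemma 12 give

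$$D(z)\ge J_3(z)-2\varepsilon J_2(z)+(1-o(1))\,\varepsilon J_1(z)\ge(2-o(1))\sqrt{\varepsilon J_1(z)J_3(z)}.$$

Thus $b\ge(4-o(1))(a-\gamma)\mathcal N$. Choosing first $\gamma$ and then $\delta_0$ small proves the claim.

By statement 1 of Theorem 3, the ratio tends to $4$ along dilates of a disc. By (11) and (12), it tends to $16/3$ along the habitats $\Omega^L$, for which $0<\delta(\Omega^L)\le\delta_L$. ∎

### 5.7 Proof of Theorem 5

If $a<\delta$, the pair $(t\Phi,1)$ is a subsolution of (2) for small $t>0$. Hence $a^*\ge\delta$, as in the one-dimensional argument of Affili and Zuazua (2025).

Suppose that $\delta(b+1)\le2$ and that a barrier exists for $a=\delta$. The function $w=\phi-a(1-\psi)$ vanishes on $\partial\Omega$ and satisfies

$$-\Delta w+(\phi+\psi)w=\phi\,\big[(1-a)(1-\psi)+(2-a-ab)\psi\big]>0.$$

By the maximum principle, $w>0$. On the other hand, the first equation of (2) reads $-\Delta\phi=\lambda_1\phi-\phi w$. Testing it with $\Phi$ gives $\int\Phi\phi w=0$, a contradiction. By monotonicity in $a$, we conclude that $a^*=\delta$.

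Suppose now that $\delta(b+1)>2$. Choose $k$ with $1/\delta<k<b/(2-\delta)$, and put $\nu=(\delta k-1)/2>0$ and $\beta=J_3(\Phi)$. Since $\Phi^2-\beta\Phi$ is orthogonal to $\Phi$, there is a smooth $h$, vanishing on $\partial\Omega$, with

$$-\Delta h-\lambda_1h=\nu(\Phi^2-\beta\Phi).$$

For small $t>0$ set

$$\phi=t\Phi+t^2h,\qquad\psi=1-k\phi,\qquad a=\delta+\frac{t\nu\beta}2.$$

By Hopf's lemma, $\phi=t\Phi(1+O(t))$ uniformly. Therefore

$$\Delta\phi+\phi(1-\phi-a\psi)=t^2\Phi\Big(\nu\Phi+\frac{\nu\beta}2+O(t)\Big)\ge0,$$

$$\Delta\psi+\psi(1-b\phi-\psi)=t\Phi\big(k(2-\delta)-b+O(t)\big)\le0.$$

This pair is a subsolution of (2) with $\delta<a<b$. Hence $a^*>\delta$. ∎

## 6 Conclusions and perspectives

**Discussion of the obtained results.** The condition $L>\pi$ of Affili and Zuazua (2025) becomes $\lambda_1<1$ on a smooth bounded domain, with no further geometric hypothesis. The size of the threshold, however, depends on the shape. For fixed $a$ and $\delta\downarrow0$ we found:

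- On dilates of a fixed habitat, $b^*\sim4aI(\Phi)\delta^{-2}$.
- The best lower bound valid for all habitats in $\mathbb R^n$, $n\ge2$, is asymptotic to $4a\delta^{-2}$.
- The best upper bound for those habitats has order $\delta^{-2-n/4}$. In the plane, the one-dimensional exponent $2$ becomes $9/4$.
- The best upper bound independent of the dimension has order $e^{\pi/\sqrt\delta}$.

**Perspectives.** The examples with exponent $2+n/4$ come from a homogenisation theorem, which gives no control on their topology. We have not determined the worst exponent for simply connected planar habitats.

The covering step in Lemma 12 uses $n\le2$. We do not know whether the uniform constant $4$ of Theorem 4 persists in higher dimension.

Finally, identity (7) uses the equality of the two diffusion rates. We have not treated unequal rates.

## References

Affili, E., Zuazua, E.: Controllability of diffusive Lotka–Volterra strongly competitive systems under boundary constrained controls. arXiv:2508.00713 (2025)

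Agmon, S.: Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations. Princeton University Press (1982)

Bakry, D., Coulhon, T., Ledoux, M., Saloff-Coste, L.: Sobolev inequalities in disguise. Indiana Univ. Math. J. **44**, 1033–1074 (1995)

Benguria, R.D., Depassier, M.C.: Speed of pulled fronts with a cutoff. Phys. Rev. E **75**, 051106 (2007)

Brunet, É., Derrida, B.: Shift in the velocity of a front due to a cutoff. Phys. Rev. E **56**, 2597–2604 (1997)

Cheeger, J.: A lower bound for the smallest eigenvalue of the Laplacian. In: Problems in Analysis, pp. 195–199. Princeton University Press (1970)

Dal Maso, G., Malusa, A.: Approximation of relaxed Dirichlet problems by boundary value problems in perforated domains. Proc. Roy. Soc. Edinburgh Sect. A **125**, 99–114 (1995)

Dal Maso, G., Mosco, U.: Wiener's criterion and Γ-convergence. Appl. Math. Optim. **15**, 15–63 (1987)

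Dancer, E.N., Du, Y.: Competing species equations with diffusion, large interactions, and jumping nonlinearities. J. Differential Equations **114**, 434–475 (1994)

Dumortier, F., Popović, N., Kaper, T.J.: The critical wave speed for the Fisher–Kolmogorov–Petrowskii–Piscounov equation with cut-off. Nonlinearity **20**, 855–877 (2007)

Lewis, M.A., Li, B., Weinberger, H.F.: Spreading speed and linear determinacy for two-species competition models. J. Math. Biol. **45**, 219–233 (2002)

Lieb, E.H.: On the lowest eigenvalue of the Laplacian for the intersection of two domains. Invent. Math. **74**, 441–448 (1983)

Ma, S., Xiao, D., Zhou, M.: Sharp thresholds for linear determinacy and zero wave speed in Lotka–Volterra competition-diffusion systems. arXiv:2610.16748 (2026)

Oruganti, S., Shi, J., Shivaji, R.: Diffusive logistic equation with constant yield harvesting, I: steady states. Trans. Amer. Math. Soc. **354**, 3601–3619 (2002)

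Pouchol, C., Trélat, E., Zuazua, E.: Phase portrait control for 1D monostable and bistable reaction–diffusion equations. Nonlinearity **32**, 884–909 (2019)

Ruiz-Balet, D., Zuazua, E.: Control under constraints for multi-dimensional reaction-diffusion monostable and bistable equations. J. Math. Pures Appl. **143**, 345–375 (2020)

Smith, H.L.: Monotone Dynamical Systems. American Mathematical Society (1995)

Sonego, M., Zuazua, E.: Control of a Lotka–Volterra system with weak competition. arXiv:2409.20279 (2024)
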